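# Limits of supermartingale confidence sequences for sampling without replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard confidence sequences (CSs) for the mean of $N$ numbers in $[-B,B]$, sampled without replacement, run one nonnegative supermartingale for each candidate mean. We find sharp limits for this entire class when the bounds are loose, and show that other CSs do better. We fix a level $\alpha<1/2$ and a sampling fraction $\beta$, and draw the population from a fixed bounded distribution satisfying a mild lattice or density condition. Let $r=\log\alpha/\log(1-\beta)$. If $\sqrt N\ll B\ll N$, the best supermartingale CS reliably excludes candidate means beyond distance $rB/N$, and no nearer. For noninteger $r$, the best CS of any kind replaces $r$ by $\lfloor r\rfloor$. If $B\gg N$, no supermartingale CS has width tending to zero. Yet for $\beta>1-\alpha$ there is a CS of width $O(N^{-1/2})$ that is valid for every real-valued population, and in this case we compute the exact limit for supermartingales. The gap arises because a population can only hide a whole number of outliers, while a supermartingale must also allow for a fractional number.

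## 1 Introduction

An auditor who examines records in random order wants an interval for their mean $\mu$ that remains valid however the decision to stop is made. A $(1-\alpha)$ *confidence sequence* (CS) provides this. It is a sequence of data-dependent sets satisfying

$$\Pr(\exists t\le N:\ \mu\notin C_t)\le\alpha \tag{1.1}$$

for every population under consideration.

Waudby-Smith and Ramdas [1] constructed CSs for sampling without replacement (WoR) from $N$ numbers with known bounds, which we write as $[-B,B]$. Their method attaches a nonnegative supermartingale to each candidate mean and discards the candidate when that process becomes large. In their widths the sample size $t$ is replaced by $t+A_t$, where

$$A_t:=\sum_{i=1}^t\frac{i-1}{N-i+1}$$

is what they call the advantage of sampling WoR. Known bounds are often crude. When they are far wider than the spread of the data, the part of the width proportional to $B$ dominates. This raises three questions:

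- (a) Is $t+A_t$ the right denominator for that part?
- (b) How narrow can any CS built from such supermartingales be?
- (c) Can a CS built in another way do better?

Later work has kept the method and improved the supermartingales, as in the betting CSs of [2] and the election audits of [3]. For fixed bounds, Martinez-Taboada and Ramdas [4] obtain a WoR betting interval with the limiting width of the normal approximation. For i.i.d. data, betting nearly matches information-theoretic lower bounds [5], and it is an optimal class when only conditional means are specified [6]. Shekhar and Ramdas [7] give lower bounds for general WoR intervals on finite alphabets when $\alpha$ decays rapidly with $N$. We know of no earlier result that separates supermartingale CSs from general ones in this problem at a fixed confidence level.

This paper proves such a separation. The table gives the distance from the true mean beyond which a candidate can be excluded with probability tending to one. It refers to the setting of Section 3.1, where the population comes from a fixed bounded distribution and $t/N\to\beta$. We put

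$$r:=\frac{\log\alpha}{\log(1-\beta)}.$$

| Bounds | Sampling fraction | Supermartingale CSs | Arbitrary CSs |
|---|---|---|---|
| $\sqrt N\ll B\ll N$ | $\beta<1-\alpha$, $r\notin\mathbb Z$ | $rB/N$ | $\lfloor r\rfloor B/N$ |
| $\sqrt N\ll B\ll N$ | $\beta>1-\alpha$ | $rB/N$ | $O(N^{-1/2})$ |
| $B\gg N$, or none | $\beta>1-\alpha$ | an explicit positive constant | $O(N^{-1/2})$ |

Since $rB/N\sim B\log(1/\alpha)/(t+A_t)$, the advantage term of [1] is exactly right among supermartingales in the first two rows. It is not right among all CSs. In the last row, leaving the class gains a factor of order $\sqrt N$.

Two ideas are borrowed. Ramdas, Ruf, Larsson and Koolen [8] observed that a supermartingale for a composite null remains one when the null distribution is switched midstream. They used this *fork-convexity* to show that supermartingales are powerless for testing exchangeability. Our lower bounds find the least favorable switching for a finite population. The use of unseen outliers against inference for a mean goes back to Bahadur and Savage [9]. See [10] for the one-outlier example under sampling WoR, and [11] for a related threshold with i.i.d. samples.

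**Outline.** Section 2 gives a finite-sample inequality that explains the gap. Section 3 identifies the best supermartingale CS, and Section 4 constructs CSs that beat it. The longer proofs are in Appendix A.

### 1.1 Notation, the sampling model and supermartingale CSs

Fix $\alpha\in(0,1/2)$. A population is a vector $x_1^N\in[-B,B]^N$ with mean $\mu$. We allow $B=\infty$, meaning that all real values are permitted, and use the convention $0\cdot\infty=0$. The observations $X_1,\dots,X_N$ list the population in uniformly random order. Write $\mathcal F_t:=\sigma(X_1^t)$ and $S_t:=X_1+\dots+X_t$. A CS must satisfy (1.1) for every fixed population in $[-B,B]^N$.

We call $(C_t)$ a *supermartingale CS* if

$$C_t\supseteq\Big\{m:\ \max_{i\le t}M_i^m<1/\alpha\Big\},$$

where $M^m_0\le1$ and $(M^m_t)$ is a $[0,\infty]$-valued $(\mathcal F_t)$-supermartingale under every population with mean $m$. Ville's inequality [12] then gives (1.1). We assume nothing about the form of $M^m$ or its dependence on $m$.

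A union bound over several supermartingales is covered by averaging them. The class therefore includes the Hoeffding and empirical Bernstein CSs of [1], the betting CSs of [2], and the nonrandomized WoR interval of [4]. It does not include every CS, because the representation theorem of [13] allows a different martingale for each *population*.

Given a history $x_1^t$ and $s=N-t$, a *completion* for $m$ is a vector $y\in[-B,B]^s$ that brings the total to $Nm$. The history has positive probability under the population $(x_1^t,y)$. Hence the supermartingale property says precisely that

$$\frac1s\sum_{l=1}^sM^m_{t+1}(x_1^t,y_l)\le M^m_t(x_1^t)\quad\text{for every history and every completion.} \tag{1.2}$$

## 2 Fractional outliers

Moving $j$ items from near zero to the bound $B$ shifts the mean by about $jB/N$. A sample of fraction $\beta$ misses all of them with probability about $(1-\beta)^j$. Every CS must therefore allow for $j$ hidden outliers whenever $j$ is an integer below $r$. The next result shows that supermartingales are subject to the same argument for noninteger $j$.

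**Theorem 2.1 (Fractional outlier inequality).** *Fix a population, and let $a_t$ and $b_t$ be the numbers of ones and zeros that remain unsampled at time $t$. The other values are arbitrary. Take integers $d\ge1$ and $2\le J\le B$. Put $w:=d/J$, $m:=\mu+d/N$ and*

$$L_t:=\mathbf 1\{a_t\ge J,\ b_t\ge J+w\}\prod_{i=b_t+1}^{b_0}\Big(1-\frac wi\Big).$$

*For every supermartingale CS, $(M^m_tL_t)$ is a supermartingale under this population, and*

$$\mathbb E\big[L_t\,\mathbf 1\{m\notin C_t\}\big]\le\alpha\quad\text{for all }t. \tag{2.1}$$

*Whenever $L_t\ne0$, we have $L_t\ge((b_t-w)/b_0)^w$.*

The proof is in Appendix A.1. For integer $w$ the product equals $\binom{b_t}{w}/\binom{b_0}{w}$. This is the likelihood ratio of the population in which $w$ zeros are changed to $J$, so (2.1) holds for any CS. For $w=1/2$ no such population exists, but supermartingales obey (2.1) all the same.

As an example, take $N=10^6$ items, half zeros and half ones, with $B=10^4$, $\alpha=0.05$ and $t=0.96N$. Let $J=10^4$ and $d=5000$. By Hoeffding's inequality for sampling WoR [14], both $a_t$ and $b_t$ are at least $19000$ except with probability $2e^{-50}$. In that case $L_t>0.194$. So every supermartingale CS retains, with probability above $0.74$, a candidate whose population total is wrong by $5000$. Section 4.1 gives a CS with the same guarantee that reports the total to within $\pm340$.

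Averaging $M^m_t$ over all orderings of the sample does not remove the obstruction. The variable $L_t$ is symmetric in the sample, so the average $\bar M_t^m$ still satisfies $\mathbb E[\bar M_t^mL_t]\le1$.

## 3 The best supermartingale CS

### 3.1 Asymptotic setting

Let $P$ be a fixed distribution on $[-K,K]$ with mean $\nu$. We assume one of the following:

- **(L)** $P$ is integer-valued and gives positive mass to two consecutive integers.
- **(D)** $P$ dominates a positive multiple of Lebesgue measure on some nondegenerate interval.

To assess width, we draw the population i.i.d. from $P$, and probabilities include this draw. Coverage is still required for every fixed population. We let $N\to\infty$ with

$$t/N\to\beta\in(0,1),\qquad B/\sqrt N\to\infty .$$

For finite $B$, this is the same as fixing the bounds and letting the spread of the data be $o(N^{-1/2})$.

We consider candidates $m_N$ for which the finite limits

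$$\Delta:=\lim\,(m_N-\nu),\qquad \theta:=\lim\frac{N(m_N-\nu)}{B}$$

exist, with $\theta=0$ if $B=\infty$. Under (L), we take $Nm_N$ to be an integer. A sequence of CSs *excludes* $m_N$ if $\Pr(m_N\notin C_t)\to1$.

The answer depends on the largest part of $P$ that has a given mean:

$$\pi(z):=\max\{p\in[0,1]:\ pQ\le P\text{ for some probability }Q\text{ with mean }z\}.$$

For $z>\nu$ this is the inverse of the conditional value at risk, known as the buffered probability of exceedance [15]. Define

$$G(\Delta,\theta):=\int_{1-\beta}^1\max\Big\{|\theta|,\ 1-\pi\Big(\nu+\frac\Delta u\Big)\Big\}\frac{du}u. \tag{3.1}$$

In the lower bound below, the maximum is the fractional number of outliers used to explain the data when a fraction $u$ of the population remains.

### 3.2 A bet that needs no bounds

Suppose that $s\ge2$ items remain, and let $z:=(Nm-S_{N-s})/s$ be their mean according to the candidate $m$. The usual bet pays $1+\lambda(x-z)$. Without bounds it is nonnegative only for $\lambda=0$. A finite population permits another kind of bet.

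**Proposition 3.1 (Clipped bets).** *For every $\lambda\in\mathbb R$, the payoff*

$$e_\lambda(x):=\max\Big\{0,\ 1+\frac{\min\{1,\lambda(x-z)\}}{s-1}\Big\}$$

*has average at most one over any $s$ real numbers with mean $z$.*

*Proof.* No payoff exceeds $s/(s-1)$. If one of the $s$ payoffs is zero, the average is therefore at most one. Otherwise each payoff is at most $1+\lambda(x-z)/(s-1)$, and these numbers average to one. ∎

Thus the optimality of affine bets in the conditional-mean model [6] does not carry over to sampling WoR.

Before each draw, consider the menu

$$\{e_\lambda:\ |\lambda|\le N^{1/4}\}\ \cup\ \Big\{x\mapsto1\pm\frac{x-z}{B+|z|}\Big\}. \tag{3.2}$$

Choose the payoff with the largest average over the past observations, breaking ties measurably. Use the constant payoff $1$ on the first and last draws. The product of the chosen payoffs satisfies (1.2). Thresholding it at $1/\alpha$ gives a supermartingale CS, which we call the *clipped betting CS*. It uses no knowledge of $P$ or $\beta$.

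### 3.3 Matching bounds

**Theorem 3.1 (Sharp limit for supermartingale CSs).** *In the setting of Section 3.1:*

*(i) If $|\theta|<1$ or $\Delta=0$, every sequence of supermartingale CSs satisfies*

$$\limsup_{N\to\infty}\Pr(m_N\notin C_t)\le\alpha\,e^{G(\Delta,\theta)}.$$

*This holds even if the CSs are designed with knowledge of $P$ and $t$.*

*(ii) The clipped betting CS excludes $m_N$ whenever $G(\Delta,\theta)>\log(1/\alpha)$.*

The proof is in Appendices A.2 and A.3. Since $G(0,0)=0$, supermartingales have only trivial power against candidates at distance $o(\min\{B/N,1\})$. Two regimes give explicit thresholds.

If $B=o(N)$, then $\Delta=0$ and $G=|\theta|\log\frac1{1-\beta}$. This yields the first.

**Corollary 3.1 (Optimality of the advantage term).** *In the setting of Section 3.1 with $B=o(N)$, the clipped betting CS excludes $m_N$ if $|\theta|>r$. No supermartingale CS excludes it if $|\theta|<r$.*

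To compare with [1], note that

$$t+A_t=\sum_{i=1}^t\frac N{N-i+1}\sim N\log\frac1{1-\beta}.$$

The critical distance is thus asymptotic to $B\log(1/\alpha)/(t+A_t)$. The empirical Bernstein CS of [1], with constant tuning parameter $(1-\varepsilon)/(2B)$, has a negligible variance term in this regime. Its half-width is asymptotic to

$$\frac{2B\log(2/\alpha)}{(1-\varepsilon)(t+A_t)}.$$

Better supermartingales can remove the two 2s and the $\varepsilon$, and nothing more.

**Corollary 3.2 (Inconsistency under very loose bounds).** *In the setting of Section 3.1 with $B/N\to\infty$, the diameter of a supermartingale CS at time $t$ cannot tend to zero in probability.*

*If also $\beta>1-\alpha$, then $G(\Delta,0)=\log(1/\alpha)$ has exactly two roots $\Delta_-<0<\Delta_+$. The clipped betting CS excludes $m_N$ if $\Delta\notin[\Delta_-,\Delta_+]$. No supermartingale CS excludes it if $\Delta\in(\Delta_-,\Delta_+)$.*

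The proof is in Appendix A.4. For $P$ uniform on $[-1,1]$ we have $\pi(z)=(1-|z|)_+$, and so

$$e^{G(\Delta,0)}=\frac{|\Delta|\,e^{1-|\Delta|}}{1-\beta}\qquad\text{for }1-\beta\le|\Delta|\le1 .$$

At $\alpha=0.05$ and $\beta=0.96$ this gives $\Delta_\pm\approx\pm0.47$. After 96% of an arbitrarily large population centered at zero has been seen, no supermartingale CS reliably rules out a mean of $0.45$.

## 4 Confidence sequences that count outliers

### 4.1 Trial bounds

The obstruction disappears if outliers are counted separately from the rest of the population. Guess narrower bounds $[c_-,c_+]\subseteq[-B,B]$. Fix $\delta\in(0,\alpha)$, and let $[C_t^-,C_t^+]$ be any $(1-\delta)$-CS for populations in $[c_-,c_+]^N$. Define

$$j_t:=\max\Big\{0\le j\le N:\ \tbinom{N-t}{j}\big/\tbinom Nj>\alpha-\delta\Big\}.$$

**Proposition 4.1 (CS from trial bounds).** *As long as every observation lies in $[c_-,c_+]$, let*

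$$C_t:=\Big[C_t^--\frac{j_t(B+c_-)}N,\ \ C_t^++\frac{j_t(B-c_+)}N\Big].$$

*Afterwards let $C_t:=[-B,B]$. Then $(C_t)$ is a $(1-\alpha)$-CS for every population in $[-B,B]^N$, whether or not the guess is correct.*

*Proof.* Suppose that $n$ items lie outside $[c_-,c_+]$. Clip them to that interval, and let $\mu'$ be the clipped mean. Then

$$-n(B+c_-)/N\le\mu-\mu'\le n(B-c_+)/N.$$

With probability at least $1-\delta$, the inner CS applied to the clipped data always covers $\mu'$. On this event, $\mu\notin C_t$ requires that $j_t<n$ and that none of the $n$ items has been drawn. This is impossible if $n=0$. Otherwise let $t^*$ be the first time at which $j_t<n$. This time is deterministic, and all $n$ items are still unsampled at $t^*$ with probability $\binom{N-t^*}n/\binom Nn\le\alpha-\delta$. ∎

In the example of Section 2, take trial bounds $[0,1]$ and $\delta=0.01$, so that $j_t=0$. For the inner CS, use Hoeffding's inequality at this single time, applied to the $40000$ unsampled items. The resulting half-width for the total is $\sqrt{20000\log200}/0.96<340$.

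For moderately loose bounds, no CS improves on this construction at the scale $B/N$.

**Theorem 4.1 (Sharp limit for arbitrary CSs).** *In the setting of Section 3.1, suppose that $B=o(N)$ and that $r$ is not an integer.*

*(i) No sequence of CSs excludes $m_N$ if $|\theta|<\lfloor r\rfloor$.*

*(ii) With a tuning that depends on neither $P$ nor $\beta$, the CS of Proposition 4.1 has endpoints $\nu\pm(\lfloor r\rfloor+o_P(1))B/N$.*

The proof is in Appendix A.5. For $\alpha=0.05$, the ratio $r/\lfloor r\rfloor$ is about $1.08$ at $\beta=0.5$ and about $1.86$ at $\beta=0.8$. For $\beta>1-\alpha$ we have $\lfloor r\rfloor=0$, and the bounds can be discarded altogether, as we show next.

### 4.2 Normal-approximation width without bounds

Fix $1-\alpha\le\beta_1\le\beta_2<1$. Let $\mathcal T:=\{\lceil\beta_1N\rceil,\dots,\lceil\beta_2N\rceil\}$, with $N$ large enough that $N\notin\mathcal T$. For a Brownian bridge $W$, let $\zeta$ be the $(1-\alpha)$-quantile of

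$$\sup_{\beta_1\le\beta\le\beta_2}\frac{|W(\beta)|}{\sqrt{\beta(1-\beta)}}. \tag{4.1}$$

Write $\bar X_t:=S_t/t$ and $\hat\sigma_t^2:=\frac1t\sum_{i\le t}(X_i-\bar X_t)^2$.

**Theorem 4.2 (A CS for all real-valued populations).** *There are $\zeta_N\in[0,\infty]$, depending only on $N,\alpha,\beta_1,\beta_2$ and converging to $\zeta$, with the following property. Let*

$$C_t:=\bar X_t\pm\zeta_N\,\hat\sigma_t\sqrt{\frac{N-t}{Nt}}$$

*if $\zeta_N<\infty$, $t\in\mathcal T$ and $\max_{i\le t}|X_i-\bar X_t|\le N^{1/4}\hat\sigma_t$. Let $C_t:=\mathbb R$ otherwise. Then $(C_t)$ is a $(1-\alpha)$-CS for every population in $\mathbb R^N$.*

The proof is in Appendix A.6. Like Romano and Wolf [16], it obtains finite-sample coverage from a worst-case quantile. We do not give $\zeta_N$ in closed form.

For populations drawn as in Section 3.1, the check on the largest deviation passes throughout $\mathcal T$ with probability tending to one. The width is then of order $N^{-1/2}$, on the same data for which Corollary 3.2 forces a width of constant order. If $\beta_1=\beta_2$, then $\zeta$ is the usual two-sided normal quantile. The interval is then asymptotically the textbook one, with its finite-population correction.

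## 5 Summary

Under loose bounds, the CSs of [1] can be improved in two stages. Better supermartingales reach the limit given by (3.1). When $\sqrt N\ll B\ll N$, this changes only constants and leaves the advantage term intact. Further progress requires giving up the use of a single supermartingale for each candidate mean. Doing so rounds the number of hidden outliers down to an integer. During the last $\alpha N$ draws that integer is zero, and the gain reaches order $\sqrt N$ when $B\gg N$.

The asymptotic results require $B\gg\sqrt N$. Some such condition is necessary, since betting attains the normal-approximation width for fixed bounds [4]. We have not determined the limits when $B$ is of order $\sqrt N$, or when $B$ is of order $N$ and $|\theta|\ge1$.

## Appendix A. Proofs of the main results

### A.1 Proof of Theorem 2.1

**Step 1.** Fix a history with $L_t>0$. For $j\in\{\lfloor w\rfloor,\lceil w\rceil\}$, take the true unsampled items and replace their ones and zeros by

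$$j\text{ copies of }J,\qquad a_t+(d-jJ)\text{ ones},\qquad b_t-(d-jJ)-j\text{ zeros}.$$

These counts are nonnegative, because $|d-jJ|\le J-1$ and $j<w+1$. The number of items is unchanged and their total rises by $d$. So this is a completion for $m$.

Choose $j$ at random with mean $w$. The expected counts are then $w$, $a_t$ and $b_t-w$. Average (1.2) over $j$, and drop the nonnegative terms belonging to the new copies of $J$. Under the true population, this gives

$$\mathbb E\Big[M^m_{t+1}\Big(1-\frac w{b_t}\mathbf 1\{X_{t+1}=0\}\Big)\ \Big|\ \mathcal F_t\Big]\le M^m_t .$$

The factor in parentheses is at least $L_{t+1}/L_t$. If instead $L_t=0$, then $L_{t+1}=0$. Hence $(M_t^mL_t)$ is a supermartingale.

**Step 2.** Let $\tau$ be the first time that $M^m$ reaches $1/\alpha$. Since $L$ is nonincreasing and $L_0\le1$, optional stopping gives

$$1\ge\mathbb E[M^m_{\tau\wedge t}L_{\tau\wedge t}]\ge\alpha^{-1}\,\mathbb E[L_t\mathbf 1\{\tau\le t\}].$$

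This proves (2.1), as $m\notin C_t$ implies $\tau\le t$. Finally, when $L_t>0$,

$$-\log L_t\le\sum_{i=b_t+1}^{b_0}\frac w{i-w}\le w\log\frac{b_0}{b_t-w}.\qquad∎$$

### A.2 Proof of Theorem 3.1(i)

We construct random completions under which the next draw has nearly the law $P$, and then apply Ville's inequality.

**Step 1: preliminaries.** Let $F$ be the distribution function of $P$, and let $v_-<v_+$ be the endpoints of its support. Put

$$H(p):=\frac1p\int_{1-p}^1F^{-1}(y)\,dy.$$

This is the largest mean of a probability $Q$ with $pQ\le P$, and it is attained. The function $H$ is continuous, with $H(0+)=v_+$ and $H(1)=\nu$. It is strictly decreasing wherever it is below $v_+$. Hence $\pi=H^{-1}$ on $[\nu,v_+)$.

The same reasoning applies below $\nu$. So $\pi$ is positive and continuous on $(v_-,v_+)$, equals one at $\nu$, and vanishes outside $[v_-,v_+]$.

The *average law* of a random vector is the law of a uniformly chosen coordinate. For a distribution $Q$ on $[-K,K]$, a *stratified sample* of size $n$ is the vector

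$$\big(F_Q^{-1}((l-1+U)/n)\big)_{l\le n},\qquad U\sim\mathrm{Uniform}(0,1).$$

Its average law is $Q$. Its sum is monotone in $U$ and, by telescoping, varies by at most $2K$. The sum is therefore always within $2K$ of $n$ times the mean of $Q$.

Fix $\varepsilon\in(0,1)$ so small that $\nu$ is interior to $I_\varepsilon:=[v_-+\varepsilon,v_+-\varepsilon]$.

**Step 2: completions without outliers.** We claim that the following holds for all sufficiently large $s$, uniformly in $T$.

*If $T/s\in I_\varepsilon$, with $T$ an integer under (L), then some random vector in $[-K,K]^s$ has sum exactly $T$ and average law $Q_0$ satisfying*

$$\big(\pi(T/s)-\varepsilon/2\big)\,Q_0\le P. \tag{A.1}$$

We first find constants $c$, $\eta>0$ and $C$ with the following property. For even $n$, any total $R$ with $|R-nc|\le n\eta$, integer under (L), is the sum of $n$ random variables whose laws are each at most $CP$.

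- Under (L), use the two consecutive atoms $c\pm\frac12$, with $\eta=\frac12$.
- Under (D), let $P$ dominate a positive multiple of Lebesgue measure on $[c-2\eta,c+2\eta]$. Use $n/2$ copies each of $R/n+V$ and $R/n-V$, where $V$ is uniform on $[-\eta,\eta]$.

Fix an even $n\ge2K/\eta$, and put $z':=(T-nc)/(s-n)$. Then $z'=T/s+O(1/s)$, so $z'\in I_{\varepsilon/2}$ for large $s$. Take $Q'\le P/\pi(z')$ with mean $z'$.

A stratified sample of size $s-n$ from $Q'$ has sum within $2K$ of $T-nc$. Conditionally on that sample, append $n$ variables as above to make the sum exactly $T$. The resulting average law satisfies

$$Q_0\le\Big(\frac1{\pi(z')}+\frac{nC}s\Big)P.$$

Uniform continuity of $\pi$ on $I_{\varepsilon/2}$ now gives (A.1).

**Step 3: mixing in outliers.** Choose $\rho_N$ with $\rho_N/\sqrt N\to\infty$ and $\rho_N=o(\min\{B,N\})$. Call a history $X_1^i$ with $i<t$ *good* if its entries lie in the support of $P$ and $|S_i-i\nu|\le\rho_N$. The observations are unconditionally i.i.d. from $P$. By Kolmogorov's maximal inequality, the histories at all times $i<t$ are good with probability tending to one.

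For a good history, write

$$s:=N-i,\qquad T:=Nm_N-S_i,\qquad z_i:=T/s,\qquad d:=T-s\nu .$$

Since $d=N(m_N-\nu)-(S_i-i\nu)$, we have, uniformly over good histories,

$$d/B\to\theta,\qquad z_i-\nu-\Delta N/s\to0. \tag{A.2}$$

Set $j:=\lfloor|\theta|\rfloor+1$ and

$$w(z):=\min\Big\{1,\ \varepsilon+\max\big\{|\theta|/j,\ 1-\pi(z)\mathbf 1\{z\in I_\varepsilon\}\big\}\Big\}.$$

Abbreviate $w=w(z_i)$. If $w<1$, then $z_i\in I_\varepsilon$ and $1-w\le\pi(z_i)-\varepsilon$. Step 2 then supplies a random completion whose average law satisfies $(1-w)Q_0\le(1-\varepsilon/2)P$.

For large $N$ we have $j/s\le\varepsilon/2$. The equation

$$(1-w)\,Q_0+w\Big(1-\frac js\Big)Q_1=\Big(1-\frac{jw}s\Big)P \tag{A.3}$$

therefore defines a probability $Q_1$ on $[-K,K]$. If $w=1$, the first term is absent and $Q_1=P$. Taking means in (A.3) shows that the mean $\nu_1$ of $Q_1$ satisfies

$$T-(s-j)\nu_1=\frac dw+j\nu .$$

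Form a second random vector from a stratified sample of size $s-j$ from $Q_1$, followed by $j$ equal entries that bring the sum to $T$. Each of these $j$ entries has absolute value at most $|d|/(jw)+3K$. Now

$$jw\ge\min\{j,|\theta|+\varepsilon\}>|\theta|.$$

By (A.2), these entries lie in $[-B,B]$ for large $N$, uniformly over good histories. So this vector is also a completion.

Use the first completion with probability $1-w$ and the second with probability $w$. By (A.3), the average law of the mixture dominates $(1-jw/s)P$. Write $M=M^{m_N}$. Averaging (1.2) gives, for every good history,

$$\Big(1-\frac{jw(z_i)}{N-i}\Big)\int M_{i+1}(X_1^i,x)\,P(dx)\le M_i(X_1^i). \tag{A.4}$$

**Step 4: Ville's inequality.** By (A.4), the process

$$Z_i:=M_i\prod_{l<i}\Big(1-\frac{jw(z_l)}{N-l}\Big)\mathbf 1\{X_1^l\text{ is good}\},\qquad i\le t,$$

is a nonnegative supermartingale under i.i.d. sampling from $P$, with $Z_0\le1$. Let $\Lambda_N$ be the supremum of $\prod_{l<t}(1-jw(z_l)/(N-l))^{-1}$ over paths that are good throughout. On such a path, $m_N\notin C_t$ implies $\max_{i\le t}Z_i\ge1/(\alpha\Lambda_N)$. Hence

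$$\Pr(m_N\notin C_t)\le\alpha\Lambda_N+o(1).$$

The function $w$ is bounded. It has at most two discontinuities, neither at $\nu$. So (A.2) and dominated convergence give

$$\log\Lambda_N\to\int_{1-\beta}^1j\,w\Big(\nu+\frac\Delta u\Big)\frac{du}u .$$

As $\varepsilon\downarrow0$, the quantity $jw(\nu+\Delta/u)$ converges for almost every $u$ to

$$\max\big\{|\theta|,\ j\,(1-\pi(\nu+\Delta/u))\big\}.$$

If $|\theta|<1$, then $j=1$. If $\Delta=0$, the second entry is zero. In both cases this is the maximum in (3.1), and the bound follows. ∎

### A.3 Proof of Theorem 3.1(ii)

We keep the notation of Appendix A.2, and write $Pe:=\int e\,dP$. Sums run over $1\le i<t$.

**Step 1: learning the best bet costs $o_P(1)$.** Before time $t$, every payoff in (3.2) equals one at $z_i$ and has Lipschitz constant at most

$$\ell_N:=\max\Big\{\frac{N^{1/4}}{N-t},\frac1B\Big\}=o(N^{-1/2}).$$

The $z_i$ are uniformly bounded, so every payoff is $1+O(\ell_N)$ on $[-K,K]$. Let $\hat e_i$ be the payoff chosen after $i$ draws. Then

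$$\log M_t=\sum_i\big(\hat e_i(X_{i+1})-1\big)+O(N\ell_N^2)=\sum_i(P\hat e_i-1)+o_P(1).$$

The second equality holds because the difference of the two sums is a martingale with variance $O(N\ell_N^2)$.

Let $F_i$ be the empirical distribution function after $i$ draws. The empirical average of any payoff $e$ in the menu differs from $Pe$ by at most $\ell_N\int|F_i-F|$. Also $\mathbb E\int|F_i-F|\le K/\sqrt i$. Therefore

$$\mathbb E\sum_i\big(\max_ePe-P\hat e_i\big)\le4K\ell_N\sqrt N\to0,$$

where each maximum is over the menu at time $i$. It follows that

$$\log M_t=\sum_i\big(\max_ePe-1\big)+o_P(1).$$

**Step 2: the value of the best bet.** For fixed $R>0$, define

$$\gamma_R(z):=\max_{|\lambda|\le R}\mathbb E_P\min\{1,\lambda(X-z)\}.$$

This function is nonnegative, continuous in $z$ and nondecreasing in $R$. Once $N^{1/4}\ge R$, the two parts of the menu give

$$\max_ePe-1\ge\frac1s\max\Big\{\frac{|d|}{B+|z_i|},\ \gamma_R(z_i)\Big\}.$$

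Together with (A.2), this yields

$$\log M_t\ge\int_{1-\beta}^1\max\Big\{|\theta|,\ \gamma_R\Big(\nu+\frac\Delta u\Big)\Big\}\frac{du}u-o_P(1). \tag{A.5}$$

**Step 3: duality.** We check that $\lim_{R\to\infty}\gamma_R(z)\ge1-\pi(z)$ for $z\notin\{v_-,v_+\}$. This is one direction of the variational formula in [15]. It is trivial at $z=\nu$, and by symmetry we may take $z>\nu$.

For $q<z$, the choice $\lambda=-1/(z-q)$ gives

$$\mathbb E_P\min\{1,\lambda(X-z)\}=1-\frac{\mathbb E_P(X-q)_+}{z-q}.$$

If $z>v_+$, take $q=v_+$, which gives the value one.

If $z<v_+$, take $p=\pi(z)$ and $q=F^{-1}(1-p)$. Then $q\le H(p)=z$. Equality would make $F^{-1}$ constant on $(1-p,1)$ and force $z=v_+$, so $q<z$. Moreover $\mathbb E_P(X-q)_+=p(z-q)$, which gives the value $1-p$.

By monotone convergence, the limit of the integral in (A.5) as $R\to\infty$ is at least $G(\Delta,\theta)$. If $G(\Delta,\theta)>\log(1/\alpha)$, then $\Pr(M_t\ge1/\alpha)\to1$. ∎

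### A.4 Proof of Corollary 3.2

Here $\theta=0$. For $\Delta>0$, a change of variables gives

$$G(\Delta,0)=\int_\Delta^{\Delta/(1-\beta)}\big(1-\pi(\nu+y)\big)\frac{dy}y .$$

By Step 1 of Appendix A.2, this is continuous and tends to zero as $\Delta\downarrow0$. It increases strictly until $\Delta=v_+-\nu$, and equals $\log\frac1{1-\beta}$ from then on. Negative $\Delta$ is treated in the same way. This gives the two roots when $\beta>1-\alpha$, and Theorem 3.1 gives the statements about exclusion.

For any $\beta$, since $\alpha<1/2$, we can choose $\Delta>0$ with $\alpha+\alpha e^{G(\Delta,0)}<1$. Then $C_t$ contains both $\mu$ and $m_N$ with probability bounded away from zero for large $N$. Their distance tends to $\Delta$ in probability. ∎

### A.5 Proof of Theorem 4.1

**Step 1: lower bound.** Let $j:=\lfloor|\theta|\rfloor+1$, so that $j\le\lfloor r\rfloor<r$. Since $N(\mu-\nu)=O_P(\sqrt N)$, with probability tending to one the population satisfies

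$$K+N|m_N-\mu|/j\le B.$$

Fix such a population. For a set $E$ of $j$ indices, add $N(m_N-\mu)/j$ to each item in $E$. The new population lies in $[-B,B]^N$ and has mean $m_N$. Under the same ordering, it produces the same observations as long as no index in $E$ is sampled. So, under the original population,

$$\Pr(m_N\notin C_t,\ E\text{ is unsampled at time }t)\le\alpha.$$

Averaging over $E$ gives

$$\Pr(m_N\notin C_t)\le\alpha\binom Nj\Big/\binom{N-t}j\ \longrightarrow\ (1-\beta)^{r-j}<1.$$

**Step 2: attainment.** Let $g:=(B/\sqrt N)^{1/3}$, which tends to infinity. For large $N$, use trial bounds $[-g,g]$ and $\delta=2e^{-g}$.

For the inner CS, use the Hoeffding CS of [1, Theorem 3.1]. For populations in $[-g,g]^N$ and any constant $\lambda>0$, it is a $(1-\delta)$-CS with half-width

$$\frac{t\lambda^2g^2/2+\log(2/\delta)}{\lambda(t+A_t)} .$$

With $\lambda=1/(g\sqrt N)$, this is $O(g^2/\sqrt N)=o(B/N)$.

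Eventually $g\ge K$, so no observation leaves the trial bounds. The inner CS covers $\mu=\nu+o_P(B/N)$ with probability tending to one. Finally, $(1-\beta)^j>\alpha$ exactly when $j<r$. Since $r$ is not an integer, $j_t=\lfloor r\rfloor$ for large $N$. As $g=o(B)$, the endpoints are as claimed. ∎

### A.6 Proof of Theorem 4.2

For a population, let $\sigma^2:=\frac1N\sum_i(x_i-\mu)^2$ and $D:=\max_i|x_i-\mu|$. Constant populations are always covered. Call a nonconstant population *regular* if $D\le2N^{1/4}\sigma$, and *irregular* otherwise. A population cannot be both, so each case may use the whole error probability $\alpha$.

**Step 1: irregular populations.** Every $t\in\mathcal T$ satisfies $t\ge N/2$, so

$$\hat\sigma_t^2+(\bar X_t-\mu)^2=\frac1t\sum_{i\le t}(X_i-\mu)^2\le2\sigma^2.$$

Fix an item at distance $D$ from $\mu$. If it has been sampled by time $t$ and the check passes, then

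$$D\le N^{1/4}\hat\sigma_t+|\bar X_t-\mu|\le2N^{1/4}\sigma.$$

An irregular population can therefore be miscovered only if that item is unsampled at time $\lceil\beta_1N\rceil$. This has probability at most $1-\beta_1\le\alpha$, whatever the value of $\zeta_N$.

**Step 2: regular populations.** With the convention $0/0=0$, put

$$V_N:=\max_{t\in\mathcal T}\frac{|S_t-t\mu|}{\hat\sigma_t\sqrt{t(N-t)/N}}.$$

Define $\zeta_N$ as the supremum, over regular populations of size $N$, of the $(1-\alpha)$-quantile of $V_N$. Every regular population then has $\Pr(V_N>\zeta_N)\le\alpha$. This proves coverage.

**Step 3: convergence of $\zeta_N$.** Take any sequence of regular populations. We use the invariance principle for random permutations [17, Theorem 24.1]. It states that if $D/(\sigma\sqrt N)\to0$, then the process

$$\beta\mapsto\frac{S_{\lfloor\beta N\rfloor}-\lfloor\beta N\rfloor\mu}{\sigma\sqrt N}$$

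converges weakly to a Brownian bridge. The condition holds here, since $D/(\sigma\sqrt N)\le2N^{-1/4}$.

The variables $Y_i:=(X_i-\mu)^2/\sigma^2$ have mean one and second moment at most $D^2/\sigma^2\le4\sqrt N$. Their pairwise covariances are nonpositive. Hence $\frac1N\sum_{i\le t}Y_i$ has mean $t/N$ and variance at most $4/\sqrt N$. It is monotone in $t$, so its difference from $t/N$ tends to zero uniformly in probability.

The invariance principle also gives $\max_{t\in\mathcal T}|\bar X_t-\mu|/\sigma\to0$ in probability. Thus $\hat\sigma_t/\sigma\to1$ uniformly on $\mathcal T$ in probability, and $V_N$ converges in law to (4.1).

The variable (4.1) has support $[0,\infty)$, so its $(1-\alpha)$-quantile is unique. The quantiles of $V_N$ therefore converge to $\zeta$. This holds along every sequence of regular populations, and hence $\zeta_N\to\zeta$. ∎
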